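# A Short and Tight Analysis of a Deadline-Aware Scheduler for WiFi 6

Claude

*Autonomous unpublished manuscript*

## Abstract

A WiFi 6 access point in a factory must deliver packets of unequal importance by their deadlines, in batches whose transmissions start together. Jain et al. modeled this task as profit maximization in slotted time. They proved that their local search algorithm LSDSF is a 12-approximation when the configuration of resource units is fixed. We give a simpler proof, in which every accepted batch deposits credit on jobs and time slots and only a single iteration has to be inspected. The proof yields the ratio 10 for the unchanged algorithm. When the configuration is chosen under a bandwidth budget, using the same matching PTAS as Jain et al., it yields $10+\varepsilon$ in place of $12+\varepsilon$. Finally, we show that 10 is the exact worst-case ratio of LSDSF, even with one resource unit.

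## 1 Introduction

Control and monitoring traffic in a factory often share one wireless channel. When some packets have to miss their deadlines, one wants a guarantee on the value of those that arrive in time.

**Background on the Scheduler:** WiFi 6 divides its channel into resource units (RUs), which carry packets in synchronized batches. Jain, Mishra, Das, Wiese, Bhattacharya and Maity [1] call the resulting problem *Deadline-aware Parallel Machines Scheduling with Synchronized start* (DPMSS). They write DPMSSF for the case of a fixed RU configuration. Their algorithm LSDSF scans the intervals with integer endpoints from shortest to longest. It fills each with the best available packets, and accepts it if it is worth more than twice the batches it would evict. Their main theorem says that LSDSF is a 12-approximation for DPMSSF.

**Challenges:** The algorithm revokes its decisions. A batch can block an optimal batch and then be evicted, and a packet can enter and leave the schedule many times. The proof in [1] follows this history by classifying packets according to their fate and building a forest of evictions.

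**Our Approach:** We let each accepted batch leave credit on its packets and on three time slots. Credit stays in place when the batch is evicted, so the history never has to be reconstructed. Our contributions are as follows.

1. We give a short, self-contained proof that LSDSF is a 10-approximation for DPMSSF (Theorem 3). This implies the main theorem of [1].
2. The same proof shows that LSDS, the version that calls a PTAS for budgeted matching, is a $(10+\varepsilon)$-approximation for DPMSS (Theorem 4).
3. We give single-machine instances on which the ratio of LSDSF tends to 10 (Theorem 5).

## 2 Related Work & Motivation

### 2.1 Related Work

**Scheduling with Deadlines:** Accepting a job when it outweighs its conflicts by a constant factor is the rule of the ADMISSION algorithm of Bar-Noy, Guha, Naor and Schieber [2]. That algorithm considers single jobs in order of completion time. Bar-Noy et al. [3] give $4$- and $(4+\varepsilon)$-approximations for a different batching model, in which a batch consists of jobs from one family. The only analysis of LSDSF that we know is the one in [1]. We keep its observation that, because short intervals come first, an accepted interval can obstruct at most two optimal ones.

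**Matching with Evictions:** Feigenbaum et al. [4] and McGregor [5] use the same kind of rule for weighted matching in a stream. Chiplunkar, Tirodkar and Vishwanathan [6, Appendix A] analyze McGregor's algorithm with dual variables that never decrease. They reuse the values left by evicted edges, and compare each dual increase with the net gain in weight. This is the closest precedent for our proof, and our credits are dual variables of the same kind. Ghaffari and Wajc [7] likewise use duality to simplify a streaming matching analysis. What we add is the placement of credit that handles batches scanned in order of length. We invoke no result from these papers.

### 2.2 Motivation for a New Analysis

The proof of the ratio in [1, §4.2] has four stages:

1. It splits the optimal jobs into those never selected, those discarded and those kept, and adds a fourth class for the other jobs in the output.
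2. It bounds the first class by counting how often each accepted interval occurs in two families of inequalities.
3. It bounds the discarded profit by induction on the levels of a charging forest.
4. It combines these estimates.

Our proof needs none of the classes, the count or the forest. It consists of one deposit rule and two checks.

## 3 Problem Definition

### 3.1 Problem Model

Packets are *jobs* $j\in J$ and RUs are *machines* $i\in M$. The horizon is $[0,T]$ for an integer $T$. Job $j$ has integer release time $r_j$ and deadline $d_j$ in the horizon, profit $w_j\ge 0$, and processing time $p_{ij}$ on machine $i$. For $X\subseteq J$, put $w(X)=\sum_{j\in X}w_j$.

Machine $i$ uses bandwidth $b_i\ge0$. A batch may use bandwidth at most $B$ and last at most $\delta$ time units. In DPMSSF we have $\sum_{i\in M}b_i\le B$, so the bandwidth limit always holds.

### 3.2 Schedules as Families of Intervals

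We use the interval formulation of [1, §3.2]. An *interval* is a set $[s,t]\subseteq[0,T]$ with integer endpoints and $1\le t-s\le\delta$. A *slot* is a set $[u,u+1]$ with $u\in\mathbb Z$, possibly outside the horizon.

**Definition 1 (Fitting).** A job set $X$ *fits* $[s,t]$ if its jobs can be assigned to distinct machines, of total bandwidth at most $B$, so that each job $j$ and its machine $i$ satisfy $r_j\le s$ and $s+p_{ij}\le\min\{t,d_j\}$.

If $X$ fits an interval, so does every subset of $X$.

**Definition 2 (Schedule).** A *batch* is a pair $(I,X)$ such that $X$ fits the interval $I$. A *schedule* is a family of batches, no two of which share a job or a slot. Its profit is the total profit of its jobs, and $\mathrm{OPT}$ is the maximum profit of a schedule.

This definition lets a batch start at the instant another ends. Forbidding that can only lower $\mathrm{OPT}$. Both the algorithm's output and the optimal schedules in §5 use pairwise disjoint closed intervals, so our results hold under either convention.

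## 4 Algorithm for DPMSS

We treat the fixed configuration first and add the bandwidth budget in §4.3.

### 4.1 Algorithm for DPMSSF

Two intervals *conflict* if they have a point in common. The algorithm keeps a set $S^{Alg}$ of intervals, a job set $J(K)$ for each $K\in S^{Alg}$, and the union $J^{Alg}$ of these job sets.

> **Algorithm 1: LSDSF [1]**
>
> Start with $S^{Alg}=J^{Alg}=\emptyset$. For $\ell=1,\dots,\delta$, and for each $\ell$ for $s=0,\dots,T-\ell$, *examine* $I=[s,s+\ell]$ as follows.
>
> 1. Let $J(I)$ be a maximum-profit subset of $J\setminus J^{Alg}$ that fits $I$. Put $x=w(J(I))$.
> 2. Let $C$ be the set of intervals in $S^{Alg}$ that conflict with $I$. Put $y=\sum_{K\in C}w(J(K))$.
> 3. If $x>2y$, *accept* $I$: remove the intervals in $C$ and their jobs, then insert $I$ with the jobs $J(I)$. Otherwise *reject* $I$.

Step 1 is a maximum weight bipartite matching problem. Job $j$ is joined to machine $i$, by an edge of weight $w_j$, when the two timing conditions of Definition 1 hold.

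### 4.2 Analysis

**Runtime.** As in [1], the algorithm solves at most $T\delta$ matching problems.

**Approximation Ratio.**

**Theorem 3.** *On every DPMSSF instance, and however ties are broken in Step 1, LSDSF returns a schedule of profit at least $\mathrm{OPT}/10$.*

*Proof.* An accepted batch uses only unscheduled jobs and evicts every interval it meets. So the algorithm always holds a schedule, and each acceptance raises its profit by exactly $x-y$.

Whenever an interval $I=[s,t]$ is accepted, deposit the following nonnegative amounts of *credit*:

- $w_j$ on each job $j\in J(I)$;
- $2x$ on each of the two neighboring slots $[s-1,s]$ and $[t,t+1]$;
- $x-2y$ on the slot $[s,s+1]$.

Credit accumulates and is never removed.

*The algorithm pays for the credit.* An acceptance deposits $6x-2y$ in all. Since $x>2y$,
$$6x-2y=10(x-y)-4(x-2y)\le 10(x-y).$$
Hence the total credit is at most 10 times the final profit.

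*The credit pays for every batch.* Let $(I,X)$ be any batch, and consider the iteration that examines $I$. Each $K\in C$ meets $I$ and was examined earlier, so it differs from $I$ and is no longer than $I$. Thus $I$ extends past an end of $K$ and contains the neighboring slot there, on which $K$ deposited $2w(J(K))$. The slots in $I$ therefore already hold at least $2y$. If $I$ is rejected, then $2y\ge x$. If it is accepted, these slots receive another $x-2y$. Either way they hold at least $x$ from then on.

The jobs of $X$ that were available in Step 1 form a set that fits $I$, so their profit is at most $x$. Every other job $j\in X$ was in $J^{Alg}$, and so holds credit at least $w_j$. Consequently, at termination,
$$w(X)\ \le\ (\text{credit on the slots in } I)+(\text{credit on the jobs in } X). \tag{1}$$

Sum (1) over the batches of an optimal schedule. They share no slot and no job, so $\mathrm{OPT}$ is at most the total credit, which is at most 10 times the final profit. ∎

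### 4.3 Extension to DPMSS

With a bandwidth budget, Step 1 becomes a budgeted matching problem: edge $ji$ has weight $w_j$ and cost $b_i$, and the budget is $B$. The algorithm LSDS of [1] is Algorithm 1 with Step 1 carried out by the following PTAS.

> **Berger, Bonifaci, Grandoni and Schäfer [8].** For every fixed $\alpha>1$ there is a polynomial-time algorithm with the following guarantee. Given a graph with nonnegative edge weights and costs, and a budget $B\ge0$, it finds a matching of cost at most $B$ whose weight is at least $1/\alpha$ times the maximum weight of such a matching.

**Theorem 4.** *For every fixed $\varepsilon>0$, LSDS with $\alpha=1+\varepsilon/10$ is a $(10+\varepsilon)$-approximation for DPMSS. It calls the PTAS at most $T\delta$ times.*

*Proof.* The proof of Theorem 3 used the optimality of Step 1 only to bound the profit of the available jobs of $X$ by $x$. That bound becomes $\alpha x$, so (1) holds with its right side multiplied by $\alpha$. The ratio is therefore at most $10\alpha=10+\varepsilon$. There is one call per interval. ∎

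## 5 Worst-Case Evaluation

This section is not needed for the upper bounds. It shows that no analysis can improve the constant in Theorem 3.

**Theorem 5.** *For every $k\ge1$ there is a DPMSSF instance with one machine and $3k$ jobs on which LSDSF earns $2^k-1$, while $\mathrm{OPT}=10(2^k-1)-5k$.*

*Proof.* Put $u_h=12^h$ and $v_h=2^h-1$. Shift the time origin so that the horizon is $[-6u_k,11u_k]$, and let $\delta=5u_k$. Each *level* $h=1,\dots,k$ has three jobs.

| Job | Release | Deadline | Processing time | Profit |
|---|---|---|---|---|
| $e_h$ | $-2u_h$ | $11u_h$ | $4u_h$ | $v_h$ |
| $f_h$ | $-6u_h$ | $-u_h$ | $5u_h$ | $2v_h$ |
| $g_h$ | $u_h$ | $6u_h$ | $5u_h$ | $2v_h$ |

*The optimum.* Run $f_h$ in $[-6u_h,-u_h]$, $g_h$ in $[u_h,6u_h]$ and $e_h$ in $[7u_h,11u_h]$. These $3k$ intervals are pairwise disjoint because $11u_h<u_{h+1}$. All jobs are scheduled, so $\mathrm{OPT}=5\sum_{h=1}^k v_h=10v_k-5k$.

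*The algorithm.* Let $K_h=[-2u_h,2u_h]$. Among the jobs of level at least $h$, only $e_h$ has processing time at most $4u_h$, and $K_h$ is the first examined interval that it fits. Hence no job of level at least $h$ fits an interval examined before $K_h$. Jobs of lower levels are released after $K_h$ starts, so $e_h$ is the only job that fits $K_h$. In particular, the first accepted batch is $(K_1,\{e_1\})$.

Suppose that $(K_h,\{e_h\})$ has just been accepted and is the whole schedule. Consider in order the intervals $I$ examined after it and before $K_{h+1}$, or all remaining intervals if $h=k$. If no available job fits $I$, then $x=0$ and $I$ is rejected. Otherwise the chosen job is $f_h$, $g_h$ or a job of lower level, so $x\le2v_h$. In these three cases, respectively, $I$ contains $-u_h$, contains $u_h$, or starts in $[-6u_{h-1},11u_{h-1}]\subseteq K_h$. So $I$ conflicts with $K_h$, we have $y=v_h$, and $I$ is rejected.

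If $h<k$, then $K_{h+1}$ is accepted and evicts $K_h$, because $v_{h+1}>2v_h$. By induction the output is the single batch $(K_k,\{e_k\})$, of profit $v_k$. ∎

The ratio on these instances is $10-5k/(2^k-1)$, which tends to 10.

## 6 Conclusion

The guarantee for the scheduler of Jain et al. follows from one deposit rule and two checks on a single iteration. In their slotted model, the argument gives the ratio 10 for LSDSF, which is exact, and $10+\varepsilon$ for LSDS with the budgeted matching PTAS. Our tight instances use profits and batch lengths that grow exponentially with $k$. We leave open the exact ratio when $\delta$ is a small constant.
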